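# On the Time and Memory Needed for Estimating Local Rényi Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much computation is needed to estimate, within $\gamma$, the privacy level of a mechanism that can only be sampled. Gorla et al. proposed estimators for local differential privacy (LDP) and its Rényi variant (LRDP) that compare all pairs of inputs on a grid. We work under their assumptions: inputs and outputs range over $[0,1]$, and the densities are $C$-Lipschitz in the output, for a fixed $0<C<2$, and $D$-Lipschitz in the input. For LDP, a single loop over the inputs is enough. For LRDP of fixed order, with $D$ a fixed power of $1/\gamma$, we prove that the optimal running time is $D\gamma^{-3}+D^2\gamma^{-1}$, up to an arbitrarily small power of $1/\gamma$. The necessity of the second term is conditional on the randomized Strong Exponential Time Hypothesis. We also prove unconditional bounds for estimators that scan the inputs once. For $D=e^{1/\gamma}$, their optimal memory is $\exp(\Theta(\sqrt{\alpha/\gamma}))$ bits at all orders $2\le\alpha\le1/\gamma$. At order $a\gamma^{-1}\log(1/\gamma)$, memory polynomial in $1/\gamma$ suffices if $a>1/4$ and does not if $a<1/4$.

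*Index Terms:* local differential privacy, Rényi differential privacy, black-box estimation, fine-grained complexity, streaming.

## I. Introduction

Differential privacy [2] limits how much a randomized answer can depend on the data of one person. In its local version [3], every user passes a value $x$ through a mechanism and releases only a sample from the resulting density $p_x$. The mechanism is $\epsilon$-LDP if
$$p_x(z)\le e^\epsilon p_y(z)$$
for all inputs $x,y$ and outputs $z$. The Rényi variant [4] replaces this pointwise condition with an averaged one. The mechanism is $\epsilon$-LRDP of order $\alpha>1$ if, for all $x,y$, the Rényi divergence satisfies
$$D_\alpha(p_x\|p_y)\le\epsilon .$$

A user who does not trust the advertised $\epsilon$ may try to measure it by running the mechanism as a black box. Gorla, Jalouzot, Granese, Palamidessi and Piantanida [1] proved that this is impossible in general, and proposed histogram-based estimators for Lipschitz densities. They divide the inputs into $k=\Theta(D/\gamma)$ buckets and run a two-input estimator on every pair of buckets. Up to logarithms, this takes $D^2\gamma^{-5}$ samples and time $D^2\gamma^{-6}$, for both notions of privacy.

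The number of pairs is singled out in [1, Sec. III-D] as the obstacle to handling large input domains. Samples can be reused across pairs, so the obstacle is computational. We ask how far the double loop can be shortened, and whether it can be replaced by a single one.

### A. Our contribution

We keep the assumptions of [1]. For LDP, a simple observation gives one pass over the inputs, time $\tilde O(D\gamma^{-4})$ and memory $\tilde O(1/\gamma)$. For LRDP we obtain the following results.

- For a fixed order, the $\Theta(D^2/\gamma^2)$ comparisons can be reduced to $\tilde O(D^2/\gamma)$. This yields an estimator with running time essentially $D\gamma^{-3}+D^2\gamma^{-1}$.
- Under the randomized Strong Exponential Time Hypothesis (SETH), this time has the optimal exponent whenever $D$ is a fixed power of $1/\gamma$. Under the same hypothesis, the dependence on $D$ changes from almost linear to almost quadratic at precision of order $1/\log^2D$.
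- Without any hypothesis, we bound the memory of one-pass estimators from both sides. For large $D$, it grows with the order until $\alpha\approx1/\gamma$, and becomes polynomial once $\alpha$ passes $\frac14\gamma^{-1}\log(1/\gamma)$ by a constant factor.

The paper is organized as follows. Section II fixes the model and introduces the mechanisms used in our lower bounds. Section III deals with LDP. Section IV gives the lower bounds on time for LRDP (Theorem 2 and Lemma 3) and the matching estimator (Theorem 3). Section V gives the lower bound on memory (Theorem 4) and two one-pass estimators (Theorems 5 and 6). Section VI concludes. The main text gives the ideas of the proofs, and the appendix gives them in full.

### B. Related work

Black-box estimators usually treat one pair of inputs, and reach a global parameter by repetition over a set of pairs [5]–[7]. For Rényi privacy, statistical guarantees are given in [8], and bounds on the sample complexity in [9]. For one pair of Lipschitz densities on an interval, bounded away from zero, $O(\gamma^{-2})$ samples are known to suffice [10]. So we claim no novelty for the number of samples that we draw per input. Computational hardness is known for verifying the privacy of a given program [11], where it comes from the succinctness of the code. To our knowledge, no optimal time or memory bounds were known for the maximization over pairs in the setting of [1].

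The results closest to ours concern the diameter of a set of points. First, our time lower bound is a reduction from Rubinstein's theorem on closest pairs [12]. Second, the use of antipodal, almost orthogonal vectors in streaming lower bounds is due to Agarwal and Sharathkumar [13]. Third, Theorem 5 follows the method of projecting on a net of directions [14], which we apply to the variational formula of Birrell et al. [15]. Fourth, Theorem 6 combines the streaming rule of Woodruff and Yasuda [16] with Barvinok's use of tensor powers [17]. Our constant $1/4$ reflects the distortion $\sqrt{\text{dimension}}$ found in [16] for arbitrary vectors, which we show to persist for vectors arising from Lipschitz densities. Diameters under Bregman divergences are considered in [18], with a fast algorithm in dimension two.

Finally, the estimator of Section IV is a $(\max,+)$ analogue of the butterfly algorithms for oscillatory sums [19], [20]. The pairs that it inspects form a sparse grid in the sense of Smolyak [21].

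## II. Preliminaries

### A. Lipschitz mechanisms

Inputs and outputs range over $[0,1]$. Other closed intervals reduce to this case by rescaling, which multiplies $D$ by the lengths of both intervals. The condition on $C$ in [1] then reads $C<2$. We fix $C\in(0,2)$ and let $\tau=1-C/2$.

**Definition II.1.** For $D\ge1$, the class $\mathcal M(D)$ consists of the mechanisms whose density $p_x(z)$ is $C$-Lipschitz in $z$ and $D$-Lipschitz in $x$.

By [1, Lemma 1], these densities take values in $[\tau,2]$. For $\alpha>1$, let
$$F(p,q)=\int_0^1p^\alpha q^{1-\alpha},\qquad D_\alpha(p\|q)=\frac{\log F(p,q)}{\alpha-1}.$$
The function $F$ is convex in each argument. Moreover $F(p,q)\ge1$, with equality only for $p=q$. The quantities to be estimated are
$$\epsilon^\star=\max_{x,y,z}\log\frac{p_x(z)}{p_y(z)},\qquad \epsilon^\star_\alpha=\max_{x,y}D_\alpha(p_x\|p_y).$$

### B. Estimators and their cost

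**Definition II.2.** An *estimator* is a randomized algorithm that knows the parameters and can adaptively call a sampler, which on input $x$ returns a fresh sample from $p_x$. For every mechanism in $\mathcal M(D)$, it must return the privacy level within $\gamma$ with probability at least $2/3$.

Any confidence $\delta$ is obtained from the median of $O(\log\frac1{1-\delta})$ copies. Time is the worst-case number of bit operations on a random access machine. Calls take and return numbers with logarithmically many bits in the parameters, although our unconditional lower bounds also hold for exact samples.

**Definition II.3.** An estimator makes $r\ge1$ *passes* if its sequence of inputs can always be cut into at most $r$ monotone pieces. It uses $s\ge1$ *bits of memory* if its whole configuration, including the input of a pending call, always fits in $s$ bits.

Throughout, $\gamma$ is smaller than a suitable constant, logarithms are natural, and $\tilde O$ hides powers of $\log(D/\gamma)$. Constants may depend on $C$, and in Section IV also on $\alpha$.

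### C. Known results

By SETH we mean its randomized version: for every $\xi>0$ there is a $k$ such that no bounded-error algorithm solves $k$-SAT on $n$ variables in time $O(2^{(1-\xi)n})$.

**Fact 1** ([12, Thm. 4.1])**.** *Assume SETH. For every $\xi>0$ there are $\beta_0,c_0>0$ such that no algorithm running in time $O(N^{2-\xi})$ approximates within a factor $1+\beta_0$ the least Hamming distance between two given sets of $N$ vectors in $\{\pm1\}^{d_0}$, where $d_0\le c_0\log N$.*

The reduction in [12] is deterministic and produces a gap in the value of the distance, so it gives the statement in this form.

**Fact 2** ([22, Thm. 1.1])**.** *For every $\xi>0$, an $N\times\lfloor N^{1/4}\rfloor$ matrix can be multiplied by an $\lfloor N^{1/4}\rfloor\times N$ matrix with $O(N^{2+\xi})$ arithmetic operations.*

**Fact 3** ([23])**.** *Two parties holding subsets of $\{1,\dots,N\}$ must exchange $\Omega(N)$ bits to decide with probability $2/3$ whether the subsets intersect.*

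### D. Histograms and sawtooth mechanisms

The histogram of $n$ samples on $m$ equal bins is the density that, on each bin, equals $m/n$ times the number of samples in it. Our estimators stop with an arbitrary answer if some histogram leaves the range $[\tau/2,4]$.

**Lemma 1.** *Let $0<\eta\le1/2$. There are $k=O(D/\eta)$, $m=O(1/\eta)$ and $n=O(\eta^{-3}\log(D/\eta))$ with the following property. Divide the inputs into $k$ equal buckets, and let $\hat p_i$ be the histogram on $m$ bins of $n$ samples drawn at the mid-point of bucket $i$. With probability at least $0.9$, we have $\|\log\hat p_i-\log p_x\|_\infty\le\eta$ for all $i$ and all $x$ in bucket $i$.*

We now describe how a list of vectors can be encoded in a mechanism. Let $\psi$ be the piecewise linear function through $(0,0)$, $(\frac14,1)$, $(\frac34,-1)$ and $(1,0)$. Fix an integer $d\ge1$ and $h>0$ with $4hd\le C$. For $\sigma\in[-1,1]^d$, let
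$$P_\sigma(z)=1+h\sigma_j\,\psi(dz-j+1)\qquad\text{for }z\in\Big[\frac{j-1}d,\frac jd\Big].$$
The *sawtooth mechanism* through $\sigma^0,\dots,\sigma^K$ has $p_{i/K}=P_{\sigma^i}$ and is linear in $x$ between these points. With $T$ uniform on $[-1,1]$, let
$$\kappa(a,b)=\mathbb E\big[(1+haT)^\alpha(1+hbT)^{1-\alpha}\big],\qquad \kappa=\kappa(1,-1)=\kappa(-1,1).$$

**Lemma 2.**

1. *If $2hK\le D$, the sawtooth mechanism is in $\mathcal M(D)$, and $\epsilon^\star_\alpha=\max_{i,j}D_\alpha(P_{\sigma^i}\|P_{\sigma^j})$.*
2. *We have $F(P_\sigma,P_{\sigma'})=\frac1d\sum_j\kappa(\sigma_j,\sigma'_j)$, with $\kappa(a,a)=1$ and $\kappa\ge\mathbb E\cosh(2(\alpha-1)hT)$.*
3. *If $\sigma,\sigma'\in\{\pm1\}^d$ differ in a fraction $\rho$ of the coordinates, then*
$$D_\alpha(P_\sigma\|P_{\sigma'})=g(\rho):=\frac{\log(1+(\kappa-1)\rho)}{\alpha-1}.$$
*If $\alpha h\le1$, then $g'\ge\alpha h^2/3$ on $[0,1]$.*

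## III. On the cost of estimating $\epsilon$ in Local Differential Privacy

We start with LDP, which serves as a term of comparison. Here the two inputs can be optimized separately once the output is fixed:
$$\max_{i,j}\max_z\frac{\hat p_i(z)}{\hat p_j(z)}=\max_z\frac{\max_i\hat p_i(z)}{\min_j\hat p_j(z)}.\tag{1}$$

**Theorem 1 (One loop suffices).** *There is a one-pass estimator of $\epsilon^\star$ with time $\tilde O(D\gamma^{-4})$ and memory $\tilde O(1/\gamma)$.*

*Proof.* Build the histograms of Lemma 1 one after the other, with $\eta=\gamma/3$. Keep only the largest and smallest count seen in each bin, and return the logarithm of (1). With probability $0.9$, the error is at most $2\eta$. The time is $\tilde O(kn)$ and the memory is $\tilde O(m)$. ∎

**Remark 1.** Lemma 1 takes a union bound over the buckets, whereas Algorithm 2 of [1] runs each pair with confidence $\sqrt\delta$, regardless of $k$. That choice is insufficient. On the uniform mechanism, each run overshoots by more than $\gamma$ with a positive probability independent of $D$. So the maximum overshoots with probability tending to $1$ as $D\to\infty$. A union bound repairs this at a logarithmic cost.

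## IV. On the time needed for estimating $\epsilon$ in LRDP

For LRDP the maximum over outputs becomes an integral, and (1) is lost. In this section the order $\alpha>1$ is fixed.

### A. Hardness result

**Theorem 2 (Hardness).** *Assume SETH, and let $0<\xi<1$. There is a $c>0$ such that no estimator of $\epsilon^\star_\alpha$ runs in time $O((D^2/\gamma)^{1-\xi})$, even if it is only required to work in one of the following regimes:*

1. *$D=\gamma^{-b}$ and $\gamma\to0$, for any fixed $b\ge0$;*
2. *$\gamma=c/\log^2D$ and $D\to\infty$.*

*Proof idea.* Teeth of height $h$ produce divergences of order $h^2$, so $h\approx\sqrt\gamma$ is visible to the estimator. A sawtooth mechanism then has room for about $D/\sqrt\gamma$ vectors of dimension up to about $1/\sqrt\gamma$. Its privacy level reveals their Hamming diameter. By Fact 1, this takes almost quadratic time once the dimension is a large multiple of the logarithm of the number of vectors. ∎

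The other term of the running time comes from a standard change of measure, and needs no hypothesis.

**Lemma 3.** *Every estimator of $\epsilon^\star_\alpha$ makes $\Omega(D\gamma^{-3})$ calls in the worst case.*

### B. Estimating $\epsilon^\star_\alpha$

Let $G(x,y)=F(p_x,p_y)$. This function is only guaranteed to be Lipschitz in each variable, so a uniform grid needs about $(D/\gamma)^2$ points. However, it is an inner product of a Lipschitz function of $x$ with a Lipschitz function of $y$. Hence
$$|G(x,y)-G(x',y)-G(x,y')+G(x',y')|=O\big(D^2|x-x'||y-y'|\big).\tag{2}$$
On a rectangle of area $\gamma/D^2$, whatever its shape, $G$ is therefore within $O(\gamma)$ of a function of $x$ plus a function of $y$. On such a rectangle the two inputs can again be optimized separately. Our estimator moves from tall rectangles to wide ones while keeping their area fixed.

Round $D$ up to a power of two. Let $\lambda$ be the least positive integer with $(\lambda+1)2^{-\lambda}\le c\gamma$, for a small constant $c$, and let $\eta=2^{-\lambda}$. For $0\le\ell\le\lambda$, a *rectangle of level $\ell$* is a product $I\times J$ of closed dyadic intervals with
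$$|I|=2^\ell\eta/D,\qquad|J|=2^{-\ell}/D.$$
We write $x_I$ for the left end of $I$, and $J^+$ for the dyadic parent of $J$. For histograms $\hat p_x,\hat p_y$, we let $\hat G(x,y)=F(\hat p_x,\hat p_y)$.

> **Algorithm 1: Butterfly estimator for $\epsilon^\star_\alpha$**
>
> 1. For every multiple $x<1$ of $\eta/D$, build a histogram $\hat p_x$ with $m=2^{\lceil\lambda/2\rceil}$ bins from $n=\lceil c^{-1}\eta^{-2}\log(D/\eta)\rceil$ samples.
> 2. For every rectangle of level $0$, set $V(I,J)=\hat G(x_I,x_J)$.
> 3. For $\ell=1,\dots,\lambda$ and every rectangle of level $\ell$, set
> $$V(I,J)=\max_{I'}\big\{V(I',J^+)+\hat G(x_{I'},x_J)-\hat G(x_{I'},x_{J^+})\big\},$$
> where $I'$ ranges over the two halves of $I$.
> 4. Let $V^*$ be the largest value at level $\lambda$. Return $\frac1{\alpha-1}\log\max\{1,V^*\}$.

**Theorem 3 (Correctness).** *Algorithm 1 is an estimator of $\epsilon^\star_\alpha$. It makes $\tilde O(D\gamma^{-3})$ calls and evaluates $\hat G$ on $\tilde O(D^2/\gamma)$ pairs. For every $\xi>0$, it can be implemented in time*
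$$\tilde O\big(D^\xi\,(D\gamma^{-3}+D^2\gamma^{-1})\big).$$

*Proof sketch.* Binning changes $F$ only to second order, so about $\eta^{-1/2}$ bins are enough. By (2), the value $V(I,J)$ tracks $\max_{x\in I}G(x,x_J)$, with an additional error $O(\eta)$ per level. The pairs needed at one level form a product set that does not depend on the samples. So they can be evaluated together by Fact 2. ∎

**Corollary 1.** *Assume SETH, and let $D=\gamma^{-b}$ for a fixed $b\ge0$. The infimum of the exponents $t$ such that $\epsilon^\star_\alpha$ can be estimated in time $O(\gamma^{-t})$ is*
$$\max\{b+3,\ 2b+1\}.$$

This follows at once from Theorems 2 and 3 and Lemma 3. The exponent of the estimator in [1] is $2b+6$.

For $b\le2$, sampling is the bottleneck and the corollary is unconditional. This includes constant $D$, as in the experiments of [1]. For $b>2$, under SETH, processing the samples costs polynomially more than drawing them. For $b>3$, it even costs polynomially more than estimating the LDP level by Theorem 1.

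**Remark 2.** Without fast matrix multiplication, Algorithm 1 runs in time $\tilde O(D\gamma^{-3}+D^2\gamma^{-3/2})$.

## V. On the memory needed for estimating $\epsilon$ in LRDP

We now ask what a single loop must remember about the inputs that it has already visited. Since LDP is the limit of LRDP as $\alpha\to\infty$, we let the order vary with the precision. In this section constants do not depend on $\alpha$.

### A. Impossibility result

Let
$$H=\begin{cases}\sqrt{\alpha/\gamma}&\text{if }\alpha\gamma\le1,\\[2pt] \gamma^{-1}e^{-4\alpha\gamma}&\text{if }\alpha\gamma>1.\end{cases}$$

**Theorem 4 (Impossibility).** *There is a $c>0$ such that, for every $\alpha>1$, every estimator of $\epsilon^\star_\alpha$ with $r$ passes and $s$ bits of memory satisfies*
$$rs\ge c\min\{D,\ e^{cH}\},$$
*regardless of its running time and number of calls.*

*Proof idea.* We encode one set in each half of the input interval, so that a common element produces two opposite sawtooth densities. For small orders we use random signs. For large orders, $F$ must change by a factor of about $e^{2\alpha\gamma}$, and we use sparse vectors of density about $e^{-2\alpha\gamma}$. The logarithm of the number of available vectors scales with the square of this density. ∎

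### B. Estimating $\epsilon^\star_\alpha$ for moderate orders

For a bounded function $f$ on the outputs, let
$$A_f(p)=\frac\alpha{\alpha-1}\log\int p\,e^{(\alpha-1)f},\qquad B_f(q)=\log\int q\,e^{\alpha f}.$$
Then $D_\alpha(p\|q)=\sup_f\,(A_f(p)-B_f(q))$ [15]. This restores the separation in (1), with functions in place of outputs. For every $f$ in a finite family $\mathcal F$, the estimator maintains $\max_iA_f(\hat p_i)$ and $\min_iB_f(\hat p_i)$. It returns the largest difference.

**Theorem 5 (Correctness).** *Fix $\alpha_0>1$. For every $\alpha\ge\alpha_0$, there is a one-pass estimator of $\epsilon^\star_\alpha$ with memory $e^{O(\sqrt{\alpha/\gamma})}\log(2D)$ and time $e^{O(\sqrt{\alpha/\gamma})}\,\tilde O(D)$. The constants depend only on $C$ and $\alpha_0$.*

*Proof sketch.* The optimal $f$ is $\log(p/q)$, which is Lipschitz. Missing it by $\omega$ in the uniform norm costs only $\alpha\omega^2/2$. So $\mathcal F$ can be a Kolmogorov–Tikhomirov net [24] of radius $\sqrt{\gamma/\alpha}$. ∎

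**Remark 3.** For fixed $\alpha$ and $\xi$, Theorem 5 gives time $O(D^{1+\xi})$ when $\gamma\ge c'/\log^2D$, for a large enough $c'$. So the precision in the second regime of Theorem 2 is optimal up to the constant.

### C. Estimating $\epsilon^\star_\alpha$ for large orders

When $\alpha\gamma$ is large, it is enough to locate $\max F$ within a factor of about $e^{2\alpha\gamma}$.

**Theorem 6 (Correctness).** *There is a constant $c$ with the following property. If $\alpha>1$ and an integer $\nu\ge1$ satisfy*
$$c\,(1+\alpha/\nu)\,\alpha^{1/\nu}\le e^{4\alpha\gamma},\tag{3}$$
*then there is a one-pass estimator of $\epsilon^\star_\alpha$ with memory $e^{O(\nu\alpha\gamma)}\log(2D)$.*

*Proof sketch.* We write $F(\hat p_i,\hat p_j)$ as an inner product and lift the vectors to their monomials of degree $\nu$. A vector is stored only if its lift falls outside an ellipsoid determined by those already stored. Each stored vector doubles a determinant, so few are stored. ∎

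We summarize the three theorems for a value of $D$ large enough that it does not limit Theorem 4.

**Corollary 2.** *Let $D=e^{1/\gamma}$, and let $s$ be the least memory of a one-pass estimator of $\epsilon^\star_\alpha$. As $\gamma\to0$:*

1. *$\log s=\Theta(\sqrt{\alpha/\gamma})$, uniformly for $\alpha_0\le\alpha\le1/\gamma$, where $\alpha_0>1$ is fixed;*
2. *$\log s=\gamma^{-(1-4a)+o(1)}$ if $\alpha=a\gamma^{-1}\log(1/\gamma)$ for a fixed $0<a<1/4$;*
3. *$s\le\gamma^{-O(1)}$ if $\alpha=a\gamma^{-1}\log(1/\gamma)$ for a fixed $a>1/4$, with an exponent depending on $a$.*

## VI. Conclusion and Future work

The estimators of [1] have the same structure for LDP and LRDP, but the two problems have different costs. For LDP the loop over pairs can be removed. For LRDP of fixed order it can be shortened by a factor of almost $1/\gamma$. Under SETH, the resulting running time admits no polynomial improvement when $D$ is a power of $1/\gamma$. For large $D$, the memory of a single loop is not monotone in the order, and its logarithm is largest, up to constants, around $\alpha=1/\gamma$.

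Our bounds are asymptotic, and we have not evaluated the estimators experimentally. We leave two questions open. The first is whether polynomial memory suffices at $a=1/4$. The second is which natural assumptions, satisfied by the truncated Laplace and Gaussian mechanisms, exclude the sawtooth examples and allow time linear in $D$.

## Appendix: Proofs

### Proof of Lemma 1

Let $k$ and $m$ be the least powers of two with $k\ge3D/(\tau\eta)$ and $m\ge6/(\tau\eta)$. The logarithm is $1/\tau$-Lipschitz on $[\tau,\infty)$. So moving $x$ to the mid-point of its bucket changes $\log p_x$ by at most $\eta/3$. The same holds for replacing a density by its averages on the bins.

Each bin has probability at least $\tau/m$. By the Chernoff bound, its count is within a factor $e^{\eta/3}$ of its mean, except with probability $2\exp(-\Omega(n\eta^2/m))$. A union bound over the $km$ counts concludes the proof. ∎

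### Proof of Lemma 2

1\. The function $\psi$ is $4$-Lipschitz, has integral zero and vanishes at both ends. Since $h<1/2$, every $P_\sigma$ is a $4hd$-Lipschitz density. The slope in $x$ is at most $2hK$. Every $p_x$ is a convex combination of two of the $P_{\sigma^i}$. By convexity in each argument, $F$ is maximized at a pair of these.

2\. If $u$ is uniform on $[0,1]$, then $\psi(u)$ is uniform on $[-1,1]$. Integrating cell by cell gives the formula for $F$, and $\kappa(a,a)=\mathbb E(1+haT)=1$. Now write $hT=\tanh\vartheta$, so that
$$(1+hT)^\alpha(1-hT)^{1-\alpha}=e^{(2\alpha-1)\vartheta}/\cosh\vartheta .$$
By the symmetry of $T$ and the addition formula,
$$\kappa=\mathbb E\frac{\cosh((2\alpha-1)\vartheta)}{\cosh\vartheta}=\mathbb E\big[\cosh(2(\alpha-1)\vartheta)+hT\sinh(2(\alpha-1)\vartheta)\big].\tag{4}$$
The second summand is nonnegative and $|\vartheta|\ge h|T|$, which gives the bound.

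3\. The formula follows from part 2. From (4), using $\cosh t\ge1+t^2/2$, $|\sinh t|\ge|t|$ and $\mathbb ET^2=1/3$, we get $\kappa\ge1+w$ with $w=\frac23\alpha(\alpha-1)h^2$. If $\alpha h\le1$, then $w\le1$, and
$$g'(\rho)\ge\frac{1-1/\kappa}{\alpha-1}\ge\frac{w}{2(\alpha-1)}=\frac{\alpha h^2}3 .\qquad∎$$

### Proof of Theorem 2

We first put Fact 1 in a convenient form.

> **Claim 1.** There are $\beta,c_1>0$ such that no algorithm running in time $O(N^{2-\xi})$, given $2N$ vectors in $\{\pm1\}^d$ with $d\le c_1\log N$, approximates within $\beta$ their Hamming diameter divided by $d$.

Let $\mathcal A,\mathcal B\subseteq\{\pm1\}^{d_0}$ be an instance of Fact 1, with least distance $\mu$. Choose a constant $\zeta>0$ so small that a Hamming ball of radius $\zeta d_0$ has at most $N^{(1-\xi)/2}$ points. Enumerate these balls around the points of $\mathcal A$, and look their elements up in $\mathcal B$. Since $\xi<1$, this takes time $O(N^{2-\xi})$, and it finds $\mu$ if $\mu\le\zeta d_0$.

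Otherwise, let $d=2d_0$, and consider the vectors $(a,\mathbf 1)$ for $a\in\mathcal A$ and $(-b,-\mathbf 1)$ for $b\in\mathcal B$. Two vectors of the same kind are at distance at most $d_0$. Two of different kinds are at distance $2d_0-\mathrm{Ham}(a,b)\ge d_0$. So the diameter divided by $d$ is $1-\mu/d$. An error $\beta$ on this quantity is an error of at most $(2\beta/\zeta)\mu$ on $\mu$. For small $\beta$ this contradicts Fact 1, and Claim 1 follows.

Now let $M=2/\sqrt\beta$, and choose $c$ with $8Mc_1\sqrt c\le C$. Suppose that the estimator exists, and take an instance of Claim 1 with $N$ large. In the given regime, choose $D$ and $\gamma$ with
$$4MN\le D/\sqrt\gamma\le8MN,$$
and let $h=M\sqrt\gamma$. In both regimes $\log(D/\gamma)=O(\log N)$ and $h\to0$, so $\alpha h\le1$.

We check that $4hd\le C$. In the first regime, $h$ is polynomially small in $N$. In the second, $\log D\ge\frac12\log N$ for large $N$, so $4hd\le8Mc_1\sqrt c\le C$.

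Since $4hN\le D$, the sawtooth mechanism through the $2N$ vectors is in $\mathcal M(D)$. By Lemma 2, its level is $g(\rho)$, where $\rho$ is the diameter divided by $d$, and $g'\ge h^2/3$. We run the estimator, clip its answer to the range of $g$, and invert $g$. This gives $\rho$ within $3\gamma/h^2=3\beta/4$. The remaining $\beta/4$ covers numerical errors, since $\kappa$ can be computed to $O(\log N)$ bits in polylogarithmic time from its power series in $h$.

To simulate a call on $x$, we read the two vectors adjacent to $x$. The density $p_x$ is piecewise linear with $O(\log N)$ pieces. So the requested bits can be sampled by inverting its distribution function, in polylogarithmic time and with total variation error $N^{-3}$.

The simulation takes time $N^{2-2\xi}(\log N)^{O(1)}$ and succeeds with probability $2/3-o(1)$. The median of a constant number of runs contradicts Claim 1. ∎

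### Proof of Lemma 3

Let $a=C/8$. We use mechanisms $p_x=1+w(x)\psi$, where $w$ is $D$-Lipschitz and has range $[0,t]$ with $t\le2a$. They belong to $\mathcal M(D)$ and their densities are at least $1/2$. By convexity, their level is $\log\Psi(t)/(\alpha-1)$, where
$$\Psi(t)=\max\{F(1+t\psi,1),\,F(1,1+t\psi)\}.$$
The function $\Psi$ is convex, with $\Psi(0)=1<\Psi(a)$. So $\Psi(a+h)\ge\Psi(a)+h(\Psi(a)-1)/a$. Hence, for some $h=\Theta(\gamma)$, the levels for $t=a$ and $t=a+h$ differ by more than $2\gamma$.

The reference mechanism has $w(x)=a\min\{2x,1\}$. An alternative adds to $w$ a tent of height $h$ and base $2h/D$. There are $K=\lfloor D/(4h)\rfloor$ such tents with disjoint interiors in $[\frac12,1]$.

Suppose that the estimator makes at most $n$ calls. Under the reference mechanism, some tent receives at most $n/K$ calls in expectation. On that tent, the Kullback–Leibler divergence per call is at most the $\chi^2$ divergence, hence at most $2h^2$. Elsewhere it is zero. By the chain rule, the divergence between the two transcripts is at most $2h^2n/K$.

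The estimator distinguishes the two mechanisms, so the transcripts have total variation distance at least $1/3$. Pinsker's inequality gives $2h^2n/K\ge2/9$, that is, $n=\Omega(D\gamma^{-3})$. ∎

### Proof of Theorem 3

> **Claim 2.** With probability at least $0.9$, all histograms take values in $[\tau/2,3]$, and $|\hat G(x,y)-G(x,y)|=O(\eta)$ for all grid points $x,y$. The implied constant does not depend on $c$.

The function $\Phi(a,b)=a^\alpha b^{1-\alpha}$ has bounded first and second derivatives on $[\tau/2,3]^2$. Let $\bar p_x$ be $p_x$ averaged on each bin. Expand $\Phi(p_x,p_y)$ around $(\bar p_x,\bar p_y)$. The linear term integrates to zero on each bin, so
$$G(x,y)-F(\bar p_x,\bar p_y)=O(m^{-2})=O(\eta).$$

By the Chernoff bound, $\|\hat p_x-\bar p_x\|_\infty\le\sqrt\eta$, except with probability $2m\exp(-\Omega(n\eta/m))$. When this holds for $x$ and $y$, a second expansion around the same point gives
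$$\hat G(x,y)-F(\bar p_x,\bar p_y)=\int\partial_1\Phi(\bar p_x,\bar p_y)(\hat p_x-\bar p_x)+\int\partial_2\Phi(\bar p_x,\bar p_y)(\hat p_y-\bar p_y)+O(\eta).$$
The derivatives are deterministic and constant on each bin. So each integral is a centered average of $n$ independent bounded variables. By Hoeffding's inequality, it is at most $\eta$ in absolute value, except with probability $2\exp(-\Omega(n\eta^2))$. Since $1/m\ge\eta$, a union bound over the $(D/\eta)^2$ pairs proves Claim 2 for small $c$.

*Correctness.* Since the densities lie in $[\tau,2]$, there is a constant $L$ such that $p_x(z)^\alpha$ and $p_x(z)^{1-\alpha}$ are bounded by $L$ and are $LD$-Lipschitz in $x$. So $G$ is $L^2D$-Lipschitz in each variable. The left side of (2) equals
$$\Big|\int(p_x^\alpha-p_{x'}^\alpha)(p_y^{1-\alpha}-p_{y'}^{1-\alpha})\Big|\le L^2D^2|x-x'||y-y'|.$$

Let $U(I,J)=\max_{x\in I}G(x,x_J)$. At level $0$ we have $|I|=\eta/D$, so $|U(I,J)-G(x_I,x_J)|\le L^2\eta$.

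Now let $I\times J$ have level $\ell\ge1$, and let $I'$ be a half of $I$. Then $I'\times J^+$ has level $\ell-1$ and area $\eta/D^2$. Hence, for all $x\in I'$,
$$\big|G(x,x_J)-\big[G(x,x_{J^+})+G(x_{I'},x_J)-G(x_{I'},x_{J^+})\big]\big|\le L^2\eta .$$
Maximizing over $x\in I'$ and over the two halves, we get
$$\Big|U(I,J)-\max_{I'}\big\{U(I',J^+)+G(x_{I'},x_J)-G(x_{I'},x_{J^+})\big\}\Big|\le L^2\eta .$$
This is the recursion defining $V$, with $G$ in place of $\hat G$. By induction and Claim 2, $|V-U|=O((\ell+1)\eta)$ at level $\ell$.

At level $\lambda$ we have $|J|=\eta/D$, so the largest value of $U$ is within $L^2\eta$ of $\max G$. Thus $|V^*-\max G|=O((\lambda+1)\eta)=O(c\gamma)$. Since $\max G\ge1$ and the logarithm is $1$-Lipschitz on $[1,\infty)$, the answer is within $\gamma$ for small $c$.

*Cost.* We have $\eta=\Theta(\gamma/\log(1/\gamma))$, so step 1 makes $nD/\eta=\tilde O(D\gamma^{-3})$ calls.

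Level $\ell\ge1$ uses $\hat G$ on the product of a set of $2^{1-\ell}D/\eta$ points and a set of $2^\ell D$ points. Indeed, each $x_{J^+}$ is also the left end of a half of $J^+$. The pairs of level $0$ are among those of level $1$. This makes at most $2\lambda D^2/\eta$ pairs.

Both cardinalities are multiples of $D$, so the table of one level splits into $2/\eta$ blocks of size $D\times D$. As $\hat G$ is an inner product in dimension $m$, each block is the product of a $D\times m$ and an $m\times D$ matrix. We round their entries to $O(\log(1/\eta))$ bits, which adds an error $O(\eta)$. We then split the inner dimension into $O(1+mD^{-1/4})$ parts and apply Fact 2 to each. The multiplication can be done by applying a fixed rational bilinear scheme recursively to depth $O(\log D)$, so all numbers have $O(\log(D/\gamma))$ bits.

The time for all the tables is therefore $\tilde O\big(D^\xi(D^2\gamma^{-1}+D^{7/4}\gamma^{-3/2})\big)$. To conclude, observe that
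$$D^{7/4}\gamma^{-3/2}=(D^2\gamma^{-1})^{3/4}(D\gamma^{-3})^{1/4}\le D^2\gamma^{-1}+D\gamma^{-3}.\qquad∎$$

### Proof of Theorem 4

We may assume that $H$ exceeds a large constant, since otherwise $rs\ge1$ is enough.

> **Claim 3.** There are $h\le1/10$, $d=\lfloor C/(4h)\rfloor$, vectors $\sigma^1,\dots,\sigma^N\in[-1,1]^d$ with $N=e^{\Omega(H)}$, and numbers $\epsilon_1>\epsilon_0+2\gamma$, such that:
>
> - $D_\alpha(P_{\sigma^i}\|P_{-\sigma^i})\ge\epsilon_1$ for every $i$;
> - $D_\alpha(P_\sigma\|P_{\sigma'})\le\epsilon_0$ for all $\sigma,\sigma'\in\{0,\pm\sigma^1,\dots,\pm\sigma^N\}$, unless $\{\sigma,\sigma'\}=\{\sigma^i,-\sigma^i\}$ for some $i$.

*Case 1: $\alpha\gamma\le1/25$.* Let $h=5\sqrt{\gamma/\alpha}$, so that $\alpha h\le1$ and $d=\Theta(H)$. By Hoeffding's inequality, two uniform vectors in $\{\pm1\}^d$ have distance outside $[d/3,2d/3]$ with probability at most $2e^{-d/18}$. So there are $N=\lfloor e^{d/40}\rfloor$ vectors with all pairwise distances in this range. The range is preserved when a vector is negated.

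By Lemma 2, opposite vectors give divergence $g(1)$, and the other pairs of nonzero vectors give at most $g(2/3)$. Since $P_0=(P_\sigma+P_{-\sigma})/2$, convexity of $F$ shows that pairs involving $0$ give at most $g(1/2)$. Finally,
$$g(1)-g(2/3)\ge\alpha h^2/9=25\gamma/9>2\gamma .$$

*Case 2: $\alpha\gamma>1/25$.* Let $h=250\gamma$ and $\theta=e^{-2\alpha\gamma}/15$, so that $\theta^2d=\Omega(H)$. Draw vectors in $\{0,1\}^d$ with independent coordinates of mean $\theta$. By the Chernoff bound, a vector has weight outside $[\theta d/2,2\theta d]$ with probability at most $2e^{-\theta d/8}$. Two supports share more than $2\theta^2d$ coordinates with probability at most $e^{-\theta^2d/3}$. For $N=\lfloor e^{\theta^2d/8}\rfloor$ vectors, the probability that any of these events occurs is at most $2N^2e^{-\theta^2d/3}<1$. Fix vectors that avoid all of them.

Let $\kappa_1$ be the largest of $\kappa(\pm1,0)$ and $\kappa(0,\pm1)$. Since $h\le1/10$,
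$$\kappa_1\le(1-h)^{-\alpha}\le e^{1.1\alpha h}.$$
Restricting the expectation in Lemma 2(2) to $|T|\ge0.9$ gives
$$\kappa\ge\tfrac1{20}e^{1.8(\alpha-1)h}\ge\tfrac1{25}e^{1.8\alpha h}.$$
As $\alpha h=250\alpha\gamma$ and $\alpha\gamma>1/25$, it follows that
$$\frac{\kappa_1}{\theta\kappa}\le375\,e^{-173\alpha\gamma}\le1,\qquad\theta^2\kappa\ge\frac{e^{446\alpha\gamma}}{5625}\ge1 .$$

For opposite vectors, Lemma 2(2) gives $F\ge\theta\kappa/2$. Any other pair has at most $2\theta^2d$ coordinates with opposite nonzero entries, and at most $4\theta d$ coordinates with exactly one nonzero entry. So it has
$$F\le1+4\theta\kappa_1+2\theta^2\kappa\le7\theta^2\kappa .$$
The ratio of the two bounds is $1/(14\theta)>e^{2(\alpha-1)\gamma}$. This proves Claim 3.

Discard vectors so that $N$ becomes $\min\{N,\lfloor D\rfloor\}$. Let Alice and Bob hold sets $\mathcal A,\mathcal B\subseteq\{1,\dots,N\}$. Consider the sawtooth mechanism with $K=2N$ and the following vectors:

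- at $x=\frac12$, the vector $0$;
- at $x=\frac12-\frac i{2N}$, the vector $\sigma^i$ if $i\in\mathcal A$, and $0$ otherwise;
- at $x=\frac12+\frac i{2N}$, the vector $-\sigma^i$ if $i\in\mathcal B$, and $0$ otherwise.

Since $4hN\le D$, it is in $\mathcal M(D)$. By Lemma 2(1), its level is at least $\epsilon_1$ if the sets intersect, and at most $\epsilon_0$ otherwise.

Alice can answer the calls with $x\le\frac12$, and Bob the others. They simulate the estimator, and hand over its configuration whenever the pending call belongs to the other party. This happens at most $2r$ times. Comparing the answer with $(\epsilon_0+\epsilon_1)/2$ decides whether the sets intersect, with probability $2/3$. By Fact 3, $rs=\Omega(N)$. ∎

### Proof of Theorem 5

> **Claim 4.** Let $p,q$ be densities with values in $[\tau,2]$, and let $f$ be bounded. Then $A_f(p)-B_f(q)\le D_\alpha(p\|q)$. If $f-\log(p/q)$ is uniformly within $\omega$ of a constant, the two sides differ by at most $\alpha\omega^2/2$.

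Let $\Delta=f-\log(p/q)$, let $\pi=p^\alpha q^{1-\alpha}/F(p,q)$, and let $\varphi(t)=\log\int\pi e^{t\Delta}$. Then
$$\int pe^{(\alpha-1)f}=F(p,q)\,e^{\varphi(\alpha-1)},\qquad\int qe^{\alpha f}=F(p,q)\,e^{\varphi(\alpha)}.$$
Therefore
$$D_\alpha(p\|q)-\big(A_f(p)-B_f(q)\big)=\alpha\Big(\frac{\varphi(\alpha)}\alpha-\frac{\varphi(\alpha-1)}{\alpha-1}\Big).$$
Since $\varphi(0)=0$, the derivative of $\varphi(t)/t$ is $\int_0^1u\,\varphi''(ut)\,du$. Now $\varphi''$ is the variance of $\Delta$ under a tilted distribution. So it is always nonnegative, and it is at most $\omega^2$ under the additional assumption. This proves Claim 4.

Every function $f^*=\log(p_x/p_y)$ is $4/\tau$-Lipschitz. Let $\omega=\sqrt{\gamma/\alpha}$, and divide $[0,1]$ into $m'=\lceil8/(\tau\omega)\rceil$ equal cells. Let $\mathcal F$ consist of the step functions that vanish on the first cell and change by $0$ or $\pm\omega/2$ from one cell to the next. Then $|\mathcal F|\le3^{m'}=e^{O(\sqrt{\alpha/\gamma})}$.

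On each cell, take the value of $f^*-f^*(0)$ at the left end and round it down to a multiple of $\omega/2$. Since $f^*$ varies by at most $\omega/2$ on a cell, this gives an element of $\mathcal F$ within $\omega$ of $f^*-f^*(0)$. By Claim 4,
$$\epsilon^\star_\alpha-\frac\gamma2\le\max_{f\in\mathcal F}\Big(\max_xA_f(p_x)-\min_yB_f(p_y)\Big)\le\epsilon^\star_\alpha .$$

Apply Lemma 1 with $\eta=(\alpha_0-1)\gamma/(8\alpha_0)$. Replacing the densities by the histograms changes $A_f$ by at most $\alpha\eta/(\alpha-1)\le\gamma/8$, and $B_f$ by at most $\gamma/8$. Computing both within $\gamma/8$ keeps the total error at most $\gamma$.

The estimator stores one histogram, the index of the current bucket, and $2|\mathcal F|$ numbers of $O(\log(\alpha/\gamma))$ bits. For each of the $O(D/\gamma)$ buckets, it draws $\tilde O(\gamma^{-3})$ samples and evaluates $2|\mathcal F|$ sums of at most $m+m'$ terms. All factors polynomial in $\alpha$ and $1/\gamma$ are absorbed in $e^{O(\sqrt{\alpha/\gamma})}$. ∎

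### Proof of Theorem 6

For large $c$, condition (3) implies $\alpha\gamma\ge1$, and so $\alpha\ge2$. Apply Lemma 1 with $\eta=1/\alpha$, so that $m=O(\alpha)$. Let $u_i,v_i\in\mathbb R^m$ list the values of $\hat p_i^{\,\alpha}$ and of $\hat p_i^{\,1-\alpha}/m$ on the bins, rounded up to powers of two. Let $W^*=\max_{i,j}\langle u_i,v_j\rangle$.

On the event of Lemma 1, the histograms change $F$ by a factor of at most $e^{(2\alpha-1)\eta}\le e^2$. The rounding changes it by a factor of at most $4$. Hence
$$|\log W^*-(\alpha-1)\epsilon^\star_\alpha|\le4.\tag{5}$$
All entries have $O(\alpha)$ bits, and all vectors have $\ell_1$ norm at most an integer $\Lambda=2^{O(\alpha)}$.

Let $\phi(u)$ list the $Q=\binom{m+\nu-1}\nu$ monomials of degree $\nu$ in the entries of $u$. Let $\phi^*(u)$ list the same monomials multiplied by their multinomial coefficients. Then $\langle\phi(u),\phi^*(v)\rangle=\langle u,v\rangle^\nu$, and both lifts have Euclidean norm at most $\Lambda^\nu$.

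The estimator keeps a list $S$, initially empty, and the matrix
$$\Sigma=\Lambda^{-2\nu}\,\mathrm{Id}+\sum_{u\in S}\phi(u)\phi(u)^\top .$$
At bucket $j$, it computes $\langle u,v_j\rangle$ for all $u\in S\cup\{u_j\}$. It then adds $u_j$ to $S$ if $\phi(u_j)^\top\Sigma^{-1}\phi(u_j)>1$. It runs a second copy of this procedure with the roles of the $u$'s and the $v$'s exchanged. Let $W$ be the largest inner product computed. Since $\langle u_j,v_j\rangle\ge1$, we have $1\le W\le W^*$.

*Size of the lists.* By the matrix determinant lemma, each insertion at least doubles $\det\Sigma$. Bounding the determinant by the trace through the AM–GM inequality, we get
$$2^{|S|}\le\det(\Lambda^{2\nu}\Sigma)\le\big(1+|S|\Lambda^{4\nu}/Q\big)^Q .$$
Thus $|S|/Q=O(\nu\alpha)$. For a constant $c_1\ge1$, we therefore have $1+|S|\le R^{2\nu}$, where $R=(c_1Q\nu\alpha)^{1/(2\nu)}$.

*Approximation.* Let $i\le j$. If $i=j$ or $u_i$ was stored, then $\langle u_i,v_j\rangle\le W$. Otherwise, consider $S$ and $\Sigma$ at the time when $u_i$ was rejected. By the Cauchy–Schwarz inequality,
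$$\langle u_i,v_j\rangle^{2\nu}\le\big(\phi(u_i)^\top\Sigma^{-1}\phi(u_i)\big)\big(\phi^*(v_j)^\top\Sigma\,\phi^*(v_j)\big)\le1+\sum_{u\in S}\langle u,v_j\rangle^{2\nu}\le(RW)^{2\nu}.$$
The last step holds because stored vectors are never removed, so all of them are later compared with $v_j$. The second copy handles $i>j$. Hence $W\le W^*\le RW$.

The estimator returns $(\log W+\frac12\log R)/(\alpha-1)$. By (5), its error is at most $(\frac12\log R+4)/(\alpha-1)$. Since $Q\le(e(1+m/\nu))^\nu$, there is a constant $c_2\ge1$ with
$$R^2\le c_2(1+\alpha/\nu)\,\alpha^{1/\nu}.$$
Take $c=c_2e^{24}$. Then (3) gives $\frac12\log R\le\alpha\gamma-6$. The error is at most $\gamma-1/(\alpha-1)$, which leaves room for rounding the answer.

*Memory.* Each of $Q$, $|S|$, $\nu$ and $\alpha$ is at most $R^{2\nu}\le e^{4\nu\alpha\gamma}$. The lists and the exact rational linear algebra need a number of bits polynomial in these quantities. The current histogram and the counters need $\alpha^{O(1)}\log(2D)$ bits. ∎

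### Proof of Corollary 2

Since $H\le1/\gamma=\log D$, Theorem 4 gives $\log s=\Omega(H)$ whenever $H\to\infty$. The factor $\log(2D)$ in the upper bounds adds only $O(\log(1/\gamma))$ to $\log s$. Together with Theorem 5, this proves part 1.

In part 2 we have $H=\gamma^{-(1-4a)}$. With $c$ as in (3), let $\nu=\lceil\log\alpha+2ec\,\alpha e^{-4\alpha\gamma}\rceil$. Then $\alpha^{1/\nu}\le e$, so the left side of (3) is at most $ec+\frac12e^{4\alpha\gamma}$. Hence (3) holds for small $\gamma$, and Theorem 6 gives $\log s=O(H\log^2(1/\gamma))$.

In part 3, choose a constant $\nu$ with $1+1/\nu<4a$. The left side of (3) is $\gamma^{-1-1/\nu+o(1)}$ and the right side is $\gamma^{-4a}$. So (3) holds for small $\gamma$, and Theorem 6 gives $s\le\gamma^{-O(a\nu)}$. ∎
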